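\documentclass[final,1p,times,number]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{frontmatter}
\title{A short proof of the truncation error bound for the $\star$-product approximation of the matrix exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pozza and Zahid bounded the truncation error of the $\star$-method, which approximates $\exp(A(t+1))$ on $[-1,1]$ by solving a linear system for $M$ Legendre coefficients. Their theorem concerns diagonalizable $A$ and sufficiently large $M$, and it assumes that the inverse of the system matrix has a convergent Taylor expansion. We give a short proof of the whole theorem, with the same constants. The proof rests on one observation: the exact Legendre coefficients satisfy every block equation of the system except the last. Rodrigues' formula then yields a sharper bound, which for diagonalizable $A$ with spectral radius $\rho(A)$ requires only a nonsingular system and $M\ge\max\{2,\rho(A)+1\}$.
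\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper gives a short proof of the error bound for the $\star$-method of Pozza and Zahid \cite{PZ}. The method approximates a matrix exponential on a whole interval by a Legendre sum, whose coefficients solve a Stein matrix equation. It builds on the discretization of the $\star$-product by Pozza and Van Buggenhout \cite{PVB}, who studied the truncation of the resulting infinite linear system for scalar non-autonomous equations.

The main theoretical result of \cite{PZ} is Theorem~3.5 there, restated below as Theorem~\ref{thm:main}. For a diagonalizable matrix, and under a convergence assumption on a Taylor series, it bounds the error once the truncation parameter is large enough. To our knowledge, the original proof is the only one available. It compares both the exact and the truncated resolvent with a Taylor polynomial centered at a point $c$. This requires the $\star$-algebra of distributions and its representation by infinite matrices, the generating function of the Laguerre polynomials and a bound on their growth, and an estimate of Legendre coefficients on a Bernstein ellipse.

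The proof given here needs none of these tools and no intermediate polynomial. We insert the exact Legendre coefficients into the finite system and find that the residual is a single coefficient, which Rodrigues' formula bounds. The center $c$ appears only at the end, in an elementary inequality.

Inserting the exact solution into a discrete system is the usual stability and consistency argument for spectral methods; see, e.g., Olver and Townsend \cite{OT}. Residuals confined to the highest modes go back to the tau method of Lanczos \cite{Lanczos}, and recurrences for the expansion coefficients of solutions of differential equations were used by Clenshaw \cite{Clenshaw}. The integral \eqref{eq:poisson} below is the classical Bessel-type formula for the Legendre coefficients of an exponential; its Chebyshev analogue underlies the method of \cite{TK}. Our contribution is to show that these ideas suffice to prove, and to sharpen, the bound of \cite{PZ}.

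Section~\ref{sec:form} defines the approximation and lists the facts on Legendre polynomials that we use. Section~\ref{sec:err} contains the proof, and Section~\ref{sec:concl} gives some closing comments.

\section{Mathematical Formulation}\label{sec:form}

Let $A\in\mathbb C^{N\times N}$. The function $U(t):=\exp(A(t+1))$ satisfies
\begin{equation}\label{eq:volterra}
U(t)=I+A\int_{-1}^{t}U(s)\,ds,\qquad t\in[-1,1].
\end{equation}
All norms are Euclidean vector norms or the induced matrix norms. When $A=Z\Lambda Z^{-1}$ with $\Lambda$ diagonal, we write $\kappa(Z):=\|Z\|\,\|Z^{-1}\|$. The spectral radius of $A$ is denoted by $\rho$.

Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[-1,1]$. We use three classical facts about them \cite{Szego}: they are complete in $L^2(-1,1)$, they are given by Rodrigues' formula, and they attain their largest modulus at the endpoints. The last two read
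\begin{equation}\label{eq:legendre}
p_k(t)=\sqrt{k+\tfrac12}\;\frac{(-1)^k}{2^k k!}\,\frac{d^k}{dt^k}(1-t^2)^k,
\qquad |p_k(t)|\le\sqrt{k+\tfrac12},\quad t\in[-1,1].
\end{equation}

Fix an integer $M\ge2$ and set $m:=M-1$. Let $\phi(t):=[p_0(t),\dots,p_m(t)]^T$, and let $e_1,\dots,e_M$ be the canonical basis of $\mathbb C^M$. As in \cite{PZ}, $T_M=[t_{k,\ell}]_{k,\ell=0}^{m}$ is the Legendre coefficient matrix of the Heaviside function $\Theta(\tau-s)$, with its last row replaced by zeros:
\begin{equation}\label{eq:T}
t_{k,\ell}:=\int_{-1}^{1}p_\ell(s)\int_{s}^{1}p_k(\tau)\,d\tau\,ds\quad(k<m),
\qquad t_{m,\ell}:=0 .
\end{equation}
When $I-A\otimes T_M$ is nonsingular, the truncation error of the $\star$-method is
\[
E(t):=U(t)-(I\otimes\phi(t)^T)(I-A\otimes T_M)^{-1}(I\otimes e_1\sqrt2),
\]
and we set
\[
C_M:=\|(I-A\otimes T_M)^{-1}\|.
\]
Since $T_M$ has a zero row, $0$ is an eigenvalue of $A\otimes T_M$, and so $C_M\ge1$. In \cite{PZ} this constant is written as $\|(I-A\otimes\hat T_M)^{-1}\|$, where $\hat T_M$ is $T_M$ padded with infinitely many zero rows and columns. Padding only appends an identity block to the inverse, so the two norms are equal.

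\section{Truncation error}\label{sec:err}

The goal of this section is Theorem~\ref{thm:main}. We express $E(t)$ through the exact Legendre coefficients
\[
B_k:=\int_{-1}^{1}U(t)\,p_k(t)\,dt\in\mathbb C^{N\times N},\qquad k=0,1,\dots,
\]
and then estimate these coefficients. The first Lemma computes their residual in the truncated system.

\begin{lem}\label{lem:residual}
The matrix $X:=\sum_{k=0}^{m}B_k\otimes e_{k+1}$ satisfies
\begin{equation}\label{eq:residual}
(I-A\otimes T_M)X=I\otimes e_1\sqrt2+B_m\otimes e_M .
\end{equation}
\end{lem}

\begin{proof}
The left-hand side equals $\sum_{k=0}^m\big(B_k-A\sum_{\ell=0}^m t_{k,\ell}B_\ell\big)\otimes e_{k+1}$. The term with $k=m$ is $B_m\otimes e_M$, because the last row of $T_M$ vanishes.

For $k<m$, the polynomial $q_k(s):=\int_s^1p_k(\tau)\,d\tau$ has degree at most $m$, so \eqref{eq:T} gives $q_k=\sum_{\ell=0}^m t_{k,\ell}\,p_\ell$. Multiply \eqref{eq:volterra} by $p_k(t)$, integrate over $[-1,1]$, and exchange the order of integration. As $\int_{-1}^1p_k=\sqrt2\,\delta_{k0}$, we obtain
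\[
B_k=\sqrt2\,\delta_{k0}I+A\int_{-1}^1U(s)\,q_k(s)\,ds
=\sqrt2\,\delta_{k0}I+A\sum_{\ell=0}^m t_{k,\ell}B_\ell .
\]
Hence the terms with $k<m$ add up to $I\otimes e_1\sqrt2$.
\end{proof}

The second Lemma bounds the coefficients. We write $(2k-1)!!=1\cdot3\cdots(2k-1)$, with $(-1)!!=1$.

\begin{lem}\label{lem:coeff}
If $A=Z\Lambda Z^{-1}$ is diagonalizable, then for every $k\ge0$
\[
\sqrt{k+\tfrac12}\;\|B_k\|\le\beta_k:=\kappa(Z)\,\frac{e^{2\rho}\rho^k}{(2k-1)!!}.
\]
\end{lem}

\begin{proof}
Insert Rodrigues' formula into the definition of $B_k$ and integrate by parts $k$ times. The boundary terms vanish, and we get
\begin{equation}\label{eq:poisson}
B_k=\frac{\sqrt{k+\frac12}}{2^k k!}\int_{-1}^1(1-t^2)^k A^kU(t)\,dt .
\end{equation}
The claim follows from $\|A^kU(t)\|\le\kappa(Z)\rho^ke^{2\rho}$ and the Beta integral
$\int_{-1}^1(1-t^2)^k\,dt=2^{k+1}k!/(2k+1)!!$.
\end{proof}

The two Lemmas give a bound that involves no Taylor expansion.

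\begin{thm}\label{thm:sharp}
Suppose that $A=Z\Lambda Z^{-1}$ is diagonalizable, that $M\ge\max\{2,\rho+1\}$, and that $I-A\otimes T_M$ is nonsingular. Then, for all $t\in[-1,1]$,
\[
\|E(t)\|\le\kappa(Z)\big(1+\sqrt M\,C_M\big)\,\frac{e^{2\rho}\rho^{M-1}}{(2M-3)!!}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:coeff} and \eqref{eq:legendre}, $\|B_kp_k(t)\|\le\beta_k$. Moreover, $\beta_{k+1}=\beta_k\,\rho/(2k+1)\le\beta_k/2$ for $k\ge m$. Hence $\sum_kB_kp_k$ converges uniformly, and its sum is $U$ by completeness.

Multiply \eqref{eq:residual} on the left by $(I\otimes\phi(t)^T)(I-A\otimes T_M)^{-1}$. Since $(I\otimes\phi(t)^T)X=\sum_{k=0}^mB_kp_k(t)$, this gives
\begin{equation}\label{eq:error}
E(t)=\sum_{k>m}B_kp_k(t)+(I\otimes\phi(t)^T)(I-A\otimes T_M)^{-1}(B_m\otimes e_M).
\end{equation}
The sum has norm at most $\sum_{k>m}\beta_k\le\beta_m$. By \eqref{eq:legendre}, $\|\phi(t)\|\le\sqrt{M(m+\frac12)}$, so the last term has norm at most $\sqrt M\,C_M\,\beta_m$.
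\end{proof}

We now deduce the result of Pozza and Zahid. Following \cite{PZ}, a point $c\in\mathbb C\setminus\{0,1\}$ is called \emph{admissible} if the Taylor series
\begin{equation}\label{eq:taylor}
\sum_{k=0}^\infty\frac{(A\otimes T_M-cI)^k}{(1-c)^{k+1}}
\end{equation}
converges. In that case $I-A\otimes T_M$ is nonsingular, and the sum is its inverse. The values $0$ and $1$ are excluded because the formulas below are undefined there.

\begin{thm}[{\cite[Theorem~3.5]{PZ}}]\label{thm:main}
Suppose that $A=Z\Lambda Z^{-1}$ is diagonalizable, that $M\ge2$, and that $c$ is admissible. Define
\[
\mu_M:=\exp\left(\sqrt{\frac{9\rho}{(M-1)|c|}}\right),\qquad
K_M:=\big|(|1-c|-|c|\mu_M)M\big|^{-1}+28\,C_M,
\]
with $K_M=+\infty$ if $|1-c|=|c|\mu_M$. The following bounds hold for all $t\in[-1,1]$.
\begin{enumerate}
\item[(i)] If $\displaystyle M\ge\frac{9\rho}{|c|}\left(\ln\frac{|1-c|}{|c|}\right)^{-2}+1$, then
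$\displaystyle\|E(t)\|\le\kappa(Z)K_MM\left|\frac{c\mu_M}{1-c}\right|^{M-1}$.
\item[(ii)] If $c=-9\rho/(M-1)$ and $M\ge18\rho+1$, then
$\displaystyle\|E(t)\|\le\kappa(Z)K_MM\left(\frac{9\rho e}{M-1}\right)^{M-1}$.
\end{enumerate}
\end{thm}

\begin{proof}
Set $r:=9\rho/m$. Whenever $r\le1$, Theorem~\ref{thm:sharp} applies and $e^{2\rho}\le e^m$. Using $(2m-1)!!\ge m!\ge(m/e)^m$, $C_M\ge1$, and $e^2<9$, we then obtain
\begin{equation}\label{eq:r}
\|E(t)\|\le2\kappa(Z)\sqrt M\,C_M\left(\frac{e^2\rho}{m}\right)^m\le\kappa(Z)K_MM\,r^m .
\end{equation}
This proves (ii), where $r\le1/2$.

For (i), set $\nu:=|c|\mu_M/|1-c|$. By \eqref{eq:r}, it suffices to show that $r\le\nu\le1$. Applying the convergent series \eqref{eq:taylor} to a null vector of $A\otimes T_M$ shows that $|c|<|1-c|$. The condition on $M$ therefore reads $\sqrt{r/|c|}\le\ln(|1-c|/|c|)$, that is, $\nu\le1$. Finally, $e^y\ge1+y+y^2/2+y^3/6\ge1+y^2$ for $y\ge0$. Taking $y=\sqrt{r/|c|}$ gives
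\[
|c|+r\le|c|\mu_M=\nu\,|1-c|\le\nu+\nu|c|\le\nu+|c|,
\]
and so $r\le\nu$.
\end{proof}

We remark that the factor $\rho^m/(2m-1)!!$ in Theorem~\ref{thm:sharp} also appears in a lower bound. Take $N=1$ and $A=\rho>0$, with $I-\rho T_M$ nonsingular. The last entry of $(I-\rho T_M)^{-1}e_1$ is zero, so the approximation has degree less than $m$, and $B_m=\int_{-1}^1E\,p_m$. The Cauchy--Schwarz inequality and \eqref{eq:poisson}, in which now $U\ge1$, yield
\[
\max_{t\in[-1,1]}|E(t)|\ge\frac{B_m}{\sqrt2}\ge\frac{1}{\sqrt{2m+1}}\,\frac{\rho^m}{(2m-1)!!}.
\]
By Stirling's formula, $\rho^m/(2m-1)!!\sim2^{-1/2}\big(e\rho/(2m)\big)^m$ as $m\to\infty$. The base of this power is $18$ times smaller than the one in Theorem~\ref{thm:main}(ii).

\section{Conclusions}\label{sec:concl}

The truncation error bound of Pozza and Zahid follows, with its original hypotheses and constants, from the residual identity \eqref{eq:residual} and Rodrigues' formula. The identity also explains the effect of the zero last row of $T_M$: it is the only row that the truncation would otherwise cut short, and zeroing it leaves the single coefficient $B_{M-1}$ as the residual.

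For diagonalizable $A$ and $M\ge\max\{2,\rho+1\}$, Theorem~\ref{thm:sharp} replaces the assumption on the Taylor series by nonsingularity of the system and improves the rate of decay. Like the original bound, it contains the norm $C_M$, which we have not estimated. It also contains the factor $e^{2\rho}$, which is pessimistic when the eigenvalues of $A$ lie in the left half-plane. Estimating the two terms of \eqref{eq:error} more carefully for such matrices is a natural next step.

\begin{thebibliography}{9}

\bibitem{Clenshaw}
C.~W. Clenshaw, The numerical solution of linear differential equations in Chebyshev series, Proc. Cambridge Philos. Soc. 53 (1957), 134--149.

\bibitem{Lanczos}
C.~Lanczos, Trigonometric interpolation of empirical and analytical functions, J. Math. and Phys. 17 (1938), 123--199.

\bibitem{OT}
S.~Olver and A.~Townsend, A fast and well-conditioned spectral method, SIAM Rev. 55 (2013), 462--489.

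\bibitem{PVB}
S.~Pozza and N.~Van Buggenhout, A new Legendre polynomial-based approach for non-autonomous linear ODEs, Electron. Trans. Numer. Anal. 60 (2024), 292--326.

\bibitem{PZ}
S.~Pozza and S.~Zahid, Computing the action of a matrix exponential on an interval via the $\star$-product approach, arXiv:2602.17516 (2026).

\bibitem{Szego}
G.~Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, RI, 1975.

\bibitem{TK}
H.~Tal-Ezer and R.~Kosloff, An accurate and efficient scheme for propagating the time dependent Schr\"odinger equation, J. Chem. Phys. 81 (1984), 3967--3971.

\end{thebibliography}

\end{document}
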